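# Learning-to-Plan at the Minimax Rate with Unknown and Changing Task Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an agent that plans in a sequence of $T$ related Markov decision processes with $S$ states, $A$ actions and horizon $H$, observing $m$ transitions per state-action pair in each. Khetarpal et al. (2022) bounded its average planning loss when the tasks lie within a known entrywise distance $\sigma$ of a common model. We prove that the minimax loss at confidence $1-\delta$ is, up to universal constants,

$$\min\Bigg\{H,\ \ \min\Big\{H^2S\sigma,\sqrt{\tfrac{H^3\log(SA)}{m}}\Big\}+\sqrt{\tfrac{H^3\log(SA/\delta)}{mT}}\Bigg\}.$$

This improves the earlier bound by a factor of up to $S\sqrt H$ and removes every logarithm of $T$. One efficient algorithm attains the rate without knowing $\sigma$, $T$ or $\delta$. The result follows from a bound for arbitrary task sequences, which is also optimal up to constants under change points and drift. We further treat tasks that differ only locally, and we give a schedule of increasing horizons that keeps the optimal rate.

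## 1 Introduction

*Meta-learning* uses the data of earlier problems to make later ones cheaper to solve (Baxter, 2000). In its online form, performance is averaged over a stream of tasks, and guarantees should improve as the tasks become more alike (Khodak et al., 2019).

In model-based reinforcement learning (RL), the natural object to share is the transition model. Planning amplifies model errors by an amount that grows with the horizon, which led Jiang et al. (2015) to study planning with a reduced discount factor. Khetarpal et al. (2022) brought this analysis to a stream of tasks. Their algorithm, POMRL, shrinks each empirical model towards the average of its predecessors.

Their theorem has no accompanying lower bound. It requires the task similarity to be known and the task distribution to be stationary. Its dependence on $S$ and $H$ can also make it weaker than the best guarantee for solving each task alone (Zurek & Chen, 2026). We therefore ask:

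> *How much can earlier tasks reduce the planning loss, and can an agent obtain the full reduction without being told how the tasks are related?*

**Our main contributions** are the following.

- We give a parameter-free algorithm and bound its average planning loss on every task sequence (Theorem 3).
- We prove lower bounds that match up to universal constants, for the model of Khetarpal et al. and for non-stationary tasks, a case they left open (Theorem 4). POMRL itself can miss the optimal rate by a factor $S\sqrt{H/\log S}$ (Proposition 1).
- We prove a bound that exploits similarity separately at each state-action pair (Theorem 5).
- We quantify how far the planning horizon may be shortened (Proposition 2).

## 2 Preliminaries

**Reinforcement Learning.** All tasks share $S$ states, $A$ actions and a known reward $R\in[0,1]$. We write $x=(s,a)$, and $P_x$ for the corresponding row of a transition kernel $P$. Policies map states to actions. Under discount $\gamma$, the value of $\pi$ is $V^\pi_{P,\gamma}$ and the optimal value is $V^\star_{P,\gamma}$. The agent is evaluated with $\gamma_{\rm eval}<1$ and plans with a guidance discount $\gamma\in(0,\gamma_{\rm eval}]$. Set

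$$H=\frac1{1-\gamma_{\rm eval}},\qquad h=\frac1{1-\gamma},\qquad \Lambda=\log(4SA).$$

The letter $C$ denotes a universal constant. The relations $\gtrsim$ and $\asymp$ hide only universal constants, while $\tilde O$ also hides logarithms.

**Planning with inaccurate models.** The planning loss of $\pi$ in $P$ is $\|V^\star_{P,\gamma_{\rm eval}}-V^\pi_{P,\gamma_{\rm eval}}\|_\infty$. For a single task, the following bound is optimal up to a constant.

**Theorem 1** (Zurek & Chen, 2026). *Given $m$ independent samples from each row of $P$, with probability at least $1-\delta$ every $\gamma_{\rm eval}$-optimal policy of the empirical model has planning loss at most $37\sqrt{H^3\log(16SA/\delta)/m}$.*

**Online Meta-Learning and Regret.** The kernels $P^1,\dots,P^T$ are chosen before any sampling takes place. In task $t$ the agent receives $m$ fresh independent samples from each row of $P^t$ and then outputs a policy $\pi_t$. Its average planning loss is

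$$\bar{\mathcal L}=\frac1T\sum_{t=1}^T\big\|V^\star_{P^t,\gamma_{\rm eval}}-V^{\pi_t}_{P^t,\gamma_{\rm eval}}\big\|_\infty .$$

Khetarpal et al. draw the tasks independently from a distribution with unknown mean $P^o$, and assume

$$\|P^t_x-P^o_x\|_\infty\le\sigma\quad\text{for all }x,\text{ almost surely}.\tag{1}$$

Separating the cases $\sigma^2m\le1$ and $\sigma^2m>1$ puts their main theorem in the following form.

**Theorem 2** (Khetarpal et al., 2022). *Under (1), with probability at least $1-\delta$, POMRL run with the true $\sigma$ satisfies*

$$\bar{\mathcal L}\le H-h+\gamma Sh^2\,\tilde O\Big(\min\Big\{\sigma,\frac1{\sqrt m}\Big\}+\frac1{\sqrt{mT}}\Big).$$

Their statement also involves the diameter $\Sigma$ of a set of feasible rows. We allow all rows, so $\Sigma=1$. Theorems 1 and 2 are quoted only for comparison.

## 3 Optimal Planning with Online Meta-Reinforcement Learning

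We define task similarity in Sec. 3.1, describe the algorithm in Sec. 3.2, and state the upper and lower bounds in Secs. 3.3 and 3.4.

### 3.1 Measuring Structure Across Tasks

For distributions $p,q$ over states and $v\in[0,1]^S$, let

$$G_q(v)=\operatorname{Var}_q(v)+\frac1h,\qquad d(p\|q)=\max_{v\in[0,1]^S}\frac{|(p-q)v|}{G_q(v)}.$$

For kernels, $d(P\|Q)=\max_xd(P_x\|Q_x)$. This quantity is convex in its first argument. The bounds $G_q\ge1/h$ and $G_q\ge2\sqrt{\operatorname{Var}_q/h}$, the latter combined with Cauchy–Schwarz, give

$$d(p\|q)\le\min\Big\{h\,\mathrm{TV}(p,q),\ \tfrac12\sqrt{h\,\chi^2(p\|q)}\Big\}.\tag{2}$$

A *comparator with $K$ pieces* is a sequence of kernels $Q^1,\dots,Q^T$ that changes at most $K-1$ times. The **similarity profile** of the tasks is

$$\rho_K=\min_{Q^{1:T}\text{ with }K\text{ pieces}}\Big(\frac1T\sum_{t=1}^Td(P^t\|Q^t)^2\Big)^{1/2},\qquad 1\le K\le T.$$

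Always $\rho_T=0$. Assumption (1) implies $\rho_1\le hS\sigma/2$. If the total drift $\sum_{t<T}\max_x\mathrm{TV}(P^{t+1}_x,P^t_x)$ is at most $D$, then dividing the cumulative drift into $K$ equal ranges gives $\rho_K\le hD/K$.

### 3.2 Our Approach

The algorithm, **PAM** (Planning with Audited Memory), computes one candidate policy per look-back window and selects among them on held-out data. An outer loop decides how long the longest window may be. We call a power of $4$ a *scale*. Tasks are grouped into epochs of lengths $N=1,4,16,\dots$, and are numbered from $1$ within each epoch.

**Estimating models over windows.** For each pair $x$, deal its successive samples cyclically into three streams. Let $\hat P^i_{t,w}$ be the empirical kernel of stream $i$ over the tasks in $(t-w,t]$, with uniform rows if there are no samples. Define

$$\ell(\pi;P)=\|V^\star_{P,\gamma}-V^\pi_{P,\gamma}\|_\infty,\qquad \ell_t(\pi)=\ell(\pi;P^t),\qquad \hat\ell^{\,i}_{t,w}(\pi)=\ell(\pi;\hat P^i_{t,w}).$$

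**Combining windows.** Given finitely many estimates $z_w$ and widths $\tau_w$, their *nested clip* is obtained by starting from $0$ and projecting successively onto the intervals $[z_w-\tau_w,z_w+\tau_w]$, from the largest $w$ to the smallest. For every real $z$ and every available window $w_0$,

$$|\text{nested clip}-z|\le2\tau_{w_0}+\max_{w\le w_0}\big(|z_w-z|-\tau_w\big)_+ .\tag{3}$$

Indeed, the bound holds just after the projection at $w_0$. A later projection onto an interval $I$ leaves the distance to $z$ at most the larger of its previous value and $\operatorname{dist}(z,I)$.

For scales $w\le W\le N$, put

$$\varepsilon=100\gamma\sqrt{\frac{h^3\Lambda}{m}},\qquad \tau_{w,W}=\frac{\varepsilon}{\sqrt w}\Big(1+\log_4\frac Ww\Big),\qquad B_W=\frac{\varepsilon N}{\sqrt W}.$$

The *score* $\mathrm{sc}^i_{t,W}(\pi)$ is the nested clip of the $\hat\ell^{\,i}_{t,w}(\pi)$, with widths $\tau_{w,W}$, over the scales $w\le\min\{t,W\}$.

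**Outer loop: meta-learning the memory.** If a memory of $W$ tasks is appropriate, the epoch should cost about $B_W$. Every shorter memory audits the policies played, and the memory is reduced when an audit exceeds its budget.

> **Algorithm 1: PAM($\gamma$)**
>
> At the start of an epoch of length $N$, discard all data and set $W_0=N$. For $t=1,\dots,N$, breaking ties by a fixed rule:
>
> 1. For each scale $w\le t$, compute a $\gamma$-optimal policy $\hat\pi_{t,w}$ of $\hat P^1_{t,w}$.
> 2. For each scale $W\le N$, let the *proposal* $\pi_{t,W}$ be the candidate minimizing $\mathrm{sc}^2_{t,W}(\hat\pi_{t,w})+\tau_{w,W}$ over the scales $w\le\min\{t,W\}$.
> 3. Let $W_t$ be the largest scale $W\le W_{t-1}$ such that, for every scale $W'<W$,
> $$\sum_{t'<t}\mathrm{sc}^3_{t',W'}(\pi_{t'})+\mathrm{sc}^3_{t,W'}(\pi_{t,W})\le256B_{W'}.$$
> 4. Output $\pi_t=\pi_{t,W_t}$.

The scale $W=1$ always passes step 3. Each task requires $O(\log T)$ planning calls and $O(\log^2T)$ policy evaluations.

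### 3.3 Average Regret Bound for Arbitrary Task Sequences

**Theorem 3.** *For all $S,A,m,T\ge1$, every task sequence and every $\delta\in(0,1)$, with probability at least $1-\delta$, PAM($\gamma$) satisfies*

$$\bar{\mathcal L}\le H-h+C\gamma\min_{1\le K\le T}\Bigg\{h\rho_K+\sqrt{\frac{h^3\big(K\Lambda+\log(1/\delta)\big)}{mT}}\Bigg\}.$$

*In particular, under (1), the choices $K=1$ and $K=T$ give*

$$\bar{\mathcal L}\le H-h+C\gamma\Bigg(\min\Big\{h^2S\sigma,\sqrt{\frac{h^3\Lambda}m}\Big\}+\sqrt{\frac{h^3\big(\Lambda+\log(1/\delta)\big)}{mT}}\Bigg).\tag{4}$$

The proof is in Appendix B. Relative to Theorem 2, both sampling terms in (4) are smaller by a factor $S\sqrt h$, and $\sigma$ is not needed as an input.

A union bound over tasks would introduce $\log T$. We instead allow the confidence intervals to fail on a constant fraction of the tasks, and we bound the total cost of these failures.

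**When $\sigma=0$,** the bound for $\gamma=\gamma_{\rm eval}$ has the order of Theorem 1 with $mT$ samples. The agent is never told that the tasks coincide.

**When $\sigma=1$,** the bound is at most a constant times that of Theorem 1 with $m$ samples. Attempting to transfer therefore does not worsen the rate.

**When the nonzero entries of $P^o$ are at least $p_{\min}$,** the $\chi^2$ bound in (2) allows $h^2S\sigma$ to be replaced by $h^{3/2}\sigma\sqrt{S/p_{\min}}$.

### 3.4 Matching Lower Bounds

For a class of task sequences or task distributions, let $\mathfrak R_\delta$ be the infimum over algorithms of the worst-case $(1-\delta)$-quantile of $\bar{\mathcal L}$.

**Theorem 4.** *Let $S\ge3$, $A\ge2$, $H\ge2$, $m,T\ge1$ and $0<\delta\le1/20$. Then*

$$\mathfrak R_\delta\asymp\min\Bigg\{H,\ \Phi+\sqrt{\frac{H^3(\Lambda+\log(1/\delta))}{mT}}\Bigg\}$$

*in each of the following cases, and PAM($\gamma_{\rm eval}$) attains the rate in all of them.*

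*(a) For task distributions satisfying (1), $\ \Phi=\min\{H^2S\sigma,\sqrt{H^3\Lambda/m}\}$.*

*(b) For sequences of total drift at most $D$, $\ \Phi=\min\{(H^5D\Lambda/(mT))^{1/3},\sqrt{H^3\Lambda/m}\}$.*

*(c) For any $\bar\rho_1\ge\dots\ge\bar\rho_T=0$ and the sequences with $\rho_K\le\bar\rho_K$ for all $K$ (taking $h=H$), $\ \Phi=\min_K\{H\bar\rho_K+\sqrt{H^3K\Lambda/(mT)}\}$.*

The proof is in Appendix C. Part (c) says that Theorem 3 is optimal for every similarity profile.

In part (a), the term $\Phi$ persists as $T\to\infty$, even if the task distribution is known. For $m\ge H\Lambda$, earlier tasks improve the worst-case rate only when $\sigma\ll S^{-1}\sqrt{\Lambda/(Hm)}$.

A better analysis of POMRL could not have reached this rate.

**Proposition 1.** *Let $A=2$, $H\ge2$, and let $S$ exceed a universal constant. There are $m$, $\sigma$ and a task distribution satisfying (1) on which POMRL, with any guidance discount, has $\liminf_{T\to\infty}\mathbb E\bar{\mathcal L}\ge H/192$. On the same distribution, PAM($\gamma_{\rm eval}$) has $\mathbb E\bar{\mathcal L}\le C\sqrt{H\log S}/S$.*

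## 4 Practical Considerations: Adapting to Local Similarity

Tasks may differ only at a few rarely visited pairs. Khetarpal et al. note that their analysis does not turn such structure into a smaller planning loss. We exploit it by moving the nested clip inside the Bellman equation.

This variant uses no epochs or streams. At task $t$, set $L=\log(8SAt/\delta)$ and $\zeta_w=\sqrt{hL/(mw)}$. Let $\hat p_{x,w}$ be the empirical row of $x$ over the last $w$ tasks. Let $\mathcal E_x(v)$ be the nested clip of the numbers $\hat p_{x,w}v$, with widths $4\zeta_wG_{\hat p_{x,w}}(v)$, over $w=1,\dots,t$. Output a greedy policy $\pi_t$ for the solution $\hat v\in[0,1]^S$ of

$$\hat v(s)=\max_a\big\{R(s,a)/h+\gamma\,\mathcal E_{s,a}(\hat v)\big\}.\tag{5}$$

Let $\mu^\pi_\nu(x)$ be the expected discounted number of visits to $x$ in the current task, under policy $\pi$ and initial distribution $\nu$. For nonnegative numbers $\eta=(\eta_x)$, define

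$$\Psi_\nu(\eta)=\max_\pi\ \max\Big\{\sum_x\omega_x\eta_x:\ 0\le\omega_x\le\mu^\pi_\nu(x),\ \sum_x\omega_x\le1\Big\}\ \le\ \max_x\eta_x .$$

**Theorem 5.** *Suppose $m\ge48^2hL$, and define the local rates*

$$\eta_x=\min_{w\le t}\Big\{\zeta_w+\max_{t-w<t'\le t}d(P^{t'}_x\|P^t_x)\Big\}.$$

*The right side of (5) is a $\gamma$-contraction. With probability at least $1-\delta$, for every $\nu$,*

$$\nu\big(V^\star_{P^t,\gamma}-V^{\pi_t}_{P^t,\gamma}\big)\le288\,\gamma h\,\Psi_\nu(\eta).$$

The proof is in Appendix D.

**Local similarity.** If (1) holds with a separate $\sigma_x$ for each pair, then $\eta_x\le\min\{\zeta_1,\zeta_t+hS\sigma_x\}$. For example, suppose the tasks differ only on an unknown set of pairs to which every policy makes at most $q$ expected discounted visits. Then the loss is at most $C\sqrt{h^3L/m}\,(q+t^{-1/2})$.

**Sparse changes.** Suppose at most a fraction $\vartheta$ of the rows changes between consecutive tasks, and $\mu^\pi_\nu(x)\le hc_\nu/(SA)$ throughout. If row $x$ has been the same for exactly the last $a_x$ tasks, then $\eta_x^2\le\zeta_1^2/a_x$. By Cauchy–Schwarz,

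$$\Psi_\nu(\eta)^2\le\zeta_1^2\Big(\frac1t+\frac{hc_\nu}{SA}\sum_{x:\,a_x<t}\frac1{a_x}\Big).$$

Over all tasks, each change of a row contributes at most $\log(eT)$ to the last sum. The average loss is therefore $\tilde O\big(\sqrt{h^3(1/T+hc_\nu\vartheta)/m}\big)$.

Maity et al. (2026) study sparse changes with randomly sampled pairs and unknown rewards. Their corresponding transition term is $\tilde O\big(\sqrt{Sh^4(1/T+c_\nu\vartheta)/m}\big)$, which is larger by a factor of at least $\sqrt S$, up to logarithms.

## 5 Choosing the Planning Horizon

By Theorem 4, a shorter horizon cannot improve the worst-case rate. It may still save computation, so we ask how much shortening is harmless.

**Proposition 2.** *(a) For every $\gamma\in(0,\gamma_{\rm eval})$ there is a two-state task in which a $\gamma$-optimal policy of the exact model has planning loss at least $(H-h)/4$.*

*(b) Suppose that in the epoch of length $N$, PAM uses a horizon $h_N\in(1,H]$ with $H-h_N\le\sqrt{H^3\Lambda/(mN)}$. Then it still attains all the rates of Theorem 4.*

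Thus the bias term in Theorem 3 has the right order, and horizons may increase towards $H$ at rate $(mN)^{-1/2}$. Both propositions are proved in Appendix E.

## 6 Discussion and Future Work

We determined the minimax average planning loss up to universal constants, for stationary and non-stationary tasks. Not knowing how the tasks are related costs only a constant factor.

**Constants:** ours are not optimized, and we make no empirical claim. **Local similarity:** Theorem 5 has a logarithm of $t$, requires $m\gtrsim hL$, and comes without a matching lower bound. **Beyond uniform sampling:** our lower bounds assume $m$ samples at every pair. Adaptive queries, exploration without a simulator and function approximation are not covered.

## Appendix A. Additional Related Work

**Planning with a simulator.** The $H^{3/2}$ dependence comes from the total-variance argument of Azar et al. (2013), of which Lemma 5 is a weighted form. Agarwal et al. (2020) introduced decoupling through absorbing MDPs, and Li et al. (2020) covered the full range of sample sizes. Lemma 4 is the residual bracketing argument of Zurek & Chen (2026), restated for non-identical samples and nonlinear estimators. The bias of a reduced discount was analysed by Petrik & Scherrer (2008) and Jiang et al. (2015). Variance bonuses that keep the Bellman update monotone appear in Zhang et al. (2021).

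**Adaptive windows.** The nested clip is a variant of the method of Lepski (1991) and of the limited-translation rules of Efron & Morris (1971). Mazzetto & Upfal (2023), Huang & Wang (2023) and Han et al. (2024) select windows in statistical learning, with guarantees that are optimal up to logarithmic or iterated-logarithmic factors. Han et al. also train one candidate per window and select on held-out data. Discarding a learner that exceeds its presumed regret bound is standard in model selection (Pacchiano et al., 2020). The audit over memories and its logarithm-free analysis (Lemmas 2 and 3) are what we add to these ideas.

**Transfer in RL.** Zhang & Wang (2021) and Qu et al. (2024) study exploration in episodic MDPs with nearby dynamics. Maity et al. (2026) choose a separate history for each row using $\ell_1$ confidence balls. Theorem 5 tests each row only in the direction of the value function, which is why it avoids their $\sqrt S$.

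## Appendix B. Concentration Bounds and Proof of Theorem 3

We condition on the tasks throughout, so all samples are independent.

### B.1 Proof of Theorem 3

For every policy,

$$0\le V^\pi_{P,\gamma_{\rm eval}}-V^\pi_{P,\gamma}\le\sum_{i\ge0}(\gamma_{\rm eval}^i-\gamma^i)=H-h.$$

The planning loss in task $t$ is therefore at most $H-h+\ell_t(\pi_t)$. To control the second part we use two concentration results, proved in B.2. Both concern a single epoch of length $N$.

**Lemma 1** (one window). *Fix $w\le t$, a stream $i$, a policy $\pi$ and a kernel $Q$. Let $b$ be at least $d(P^t\|Q)$ and at least $\frac1w\sum_{t-w<t'\le t}d(P^{t'}\|Q)$. For $y\ge1$, each of $\ell_t(\hat\pi_{t,w})$ and $|\hat\ell^{\,i}_{t,w}(\pi)-\ell_t(\pi)|$ exceeds $200\gamma hb+y\varepsilon/\sqrt w$ with probability at most $e^{-\Lambda y^2}$.*

**Lemma 2** (all windows). *Fix a scale $W\le N$ and put $k=N/W$. Let $\lambda\ge1$, with $\lambda=1$ unless $W=1$. For $t\le N$ and scales $w=W4^{-j}$, $j\ge0$, let $X_{t,w}\ge0$ depend only on the samples of the tasks in $(t-w,t]$. Suppose that*

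$$\mathbb P\big(X_{t,w}>y\varepsilon/\sqrt w\big)\le n_t(j+2)4^{-(j+1)}e^{-\Lambda(y+y^2)}\quad\text{for all }y\ge0,$$

*where $\sum_tn_t\le2N$. Then $\mathbb P\big(\sum_{t,w}X_{t,w}>20\lambda B_W\big)\le e^{-3\lambda^2k\Lambda}$.*

**Lemma 3** (one epoch). *Take a comparator with $K$ pieces and put $\kappa_t=d(P^t\|Q^t)$. Let $k_*$ be a scale with $k_*\ge K$ and $k_*\varepsilon^2\ge(400\gamma h)^2\sum_{t\le N}\kappa_t^2$. With probability at least $1-e^{-k_*\Lambda}$,*

$$\sum_{t\le N}\ell_t(\pi_t)\le430\,\varepsilon\sqrt{Nk_*}.$$

*Proof.* If $k_*\le N$, set $W_*=N/k_*$ and $\lambda=1$. Otherwise set $W_*=1$ and $\lambda=\sqrt{k_*/N}$, and replace the comparator by $Q^t=P^t$. In both cases $\lambda B_{W_*}=\varepsilon\sqrt{Nk_*}$.

In Steps 1–3, fix a scale $W\le W_*$ and write $k=N/W$ and $\tau_w=\tau_{w,W}$. The comparator has at most $k$ pieces.

**Step 1: deterministic terms.** Let

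$$b_t=\max_{1\le w\le t}\frac1w\sum_{t-w<t'\le t}\kappa_{t'},\qquad \beta_t=200\gamma hb_t .$$

The one-sided maximal inequality of Hardy & Littlewood (1930) states that $\sum_tb_t^2\le4\sum_t\kappa_t^2$. By Cauchy–Schwarz and the choice of $k_*$, it follows that $\sum_t\beta_t\le B_W$.

Let $w_t$ be the largest scale $w\le W$ such that $(t-w,t]$ lies within one piece of the epoch. A given value $w_t=w<W$ occurs at most $3w$ times per piece. Hence

$$\sum_t\tau_{w_t}\le B_W+3k\varepsilon\sqrt W\sum_{j\ge1}(j+1)2^{-j}=10B_W .$$

For scales $w\le w_t$, define the excess errors

$$X^i_{t,w}(\pi)=\big(|\hat\ell^{\,i}_{t,w}(\pi)-\ell_t(\pi)|-\beta_t-\tau_w\big)_+,\qquad Z_{t,w}=\big(\ell_t(\hat\pi_{t,w})-\beta_t-\tau_w\big)_+ .$$

Set both to zero for $w>w_t$. By (3), for every $\pi$,

$$|\mathrm{sc}^i_{t,W}(\pi)-\ell_t(\pi)|\le2\tau_{w_t}+\beta_t+\max_wX^i_{t,w}(\pi).\tag{6}$$

For fixed $\pi$, $w=W4^{-j}$ and $y,z\ge0$, Lemma 1 and $e^{-\Lambda}\le1/4$ give

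$$\mathbb P\Big(X^i_{t,w}(\pi)>\frac{(y+z)\varepsilon}{\sqrt w}\Big)\le e^{-\Lambda(j+1+y+z)^2}\le4^{-(j+1)}4^{-z}e^{-\Lambda(y+y^2)}.\tag{7}$$

The same bound holds for $Z_{t,w}$.

**Step 2: the proposals.** Condition on stream 1 and put

$$Y_{t,w}=\max_{w'}\big(X^2_{t,w}(\hat\pi_{t,w'})-\tau_{w'}\big)_+,$$

where $w'$ ranges over the scales up to $\min\{t,W\}$. Apply (7) with $z=\sqrt w\,\tau_{w'}/\varepsilon\ge\sqrt{w/w'}$. At most $j+1$ scales satisfy $w\le w'\le W$, so

$$\sum_{w'}4^{-z}\le j+1+\sum_{i\ge1}4^{-2^i}\le j+2.$$

Thus Lemma 2 applies to $Y$ with $n_t=1$. It also applies, without conditioning, to $Z$.

By (6), the score of $\hat\pi_{t,w'}$ is within $\tau_{w'}+U_t$ of its loss, where $U_t=2\tau_{w_t}+\beta_t+\sum_wY_{t,w}$. Comparing the selected candidate with $\hat\pi_{t,w_t}$ gives

$$\ell_t(\pi_{t,W})\le\ell_t(\hat\pi_{t,w_t})+2\tau_{w_t}+2U_t\le7\tau_{w_t}+3\beta_t+Z_{t,w_t}+2\sum_wY_{t,w}.$$

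Therefore, except with probability $2e^{-3\lambda^2k\Lambda}$,

$$\sum_t\ell_t(\pi_{t,W})\le133\lambda B_W.\tag{8}$$

**Step 3: the audits.** We claim that, except with probability $4^ke^{-3\lambda^2k\Lambda}$, every non-increasing sequence of scales $W'_1,\dots,W'_N\in[W,N]$ satisfies

$$\sum_t\big|\mathrm{sc}^3_{t,W}(\pi_{t,W'_t})-\ell_t(\pi_{t,W'_t})\big|\le41\lambda B_W.\tag{9}$$

Condition on streams 1 and 2, which fixes all proposals. There are $J+1$ scales in $[W,N]$, where $J=\log_4k\le k$. Call the values of a sequence at times $W,2W,\dots,kW$ its *skeleton*, and put $W'_0=N$. There are $\binom{k+J}J\le4^k$ skeletons.

Given the skeleton, $W'_t$ lies between the values at the two ends of its block of $W$ tasks. Let $n_t$ be the number of scales in that range. The sequence descends at most $J$ levels in total, so $\sum_tn_t\le W(k+J)\le2N$.

By (7), Lemma 2 applies to the maximum of $X^3_{t,w}$ over these $n_t$ proposals. A union bound over skeletons, together with (6) and Step 1, proves (9).

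**Step 4: the chosen memory.** As $W$ ranges over the scales up to $W_*$, the quantity $\lambda^2k$ takes distinct values among $k_*,4k_*,16k_*,\dots$. With $q=e^{-k_*\Lambda}\le1/4$, the total failure probability of (8) and (9) is at most $2\sum_{i\ge0}q^{2\cdot4^i}\le q$. Suppose none of them fails.

Put $\pi'_t=\pi_{t,\max\{W_t,W_*\}}$. Let $t_0$ be the last task with $W_t>W_*$, or $0$ if there is none. The test passed at $t_0$ gives $\sum_{t\le t_0}\mathrm{sc}^3_{t,W_*}(\pi'_t)\le256B_{W_*}$. Using (9) up to $t_0$ and (8) afterwards,

$$\sum_{t\le N}\ell_t(\pi'_t)\le(256+41+133)\lambda B_{W_*}=430\lambda B_{W_*}.$$

It remains to show that $W_t\ge W_*$ for all $t$, so that $\pi_t=\pi'_t$. This is clear if $W_*=1$. Otherwise $\lambda=1$. Suppose $t$ is the first task with $W_t<W_*$. For each scale $W<W_*$ we have $B_{W_*}\le B_W/2$, so (9) gives

$$\sum_{t'\le t}\mathrm{sc}^3_{t',W}(\pi'_{t'})\le430B_{W_*}+41B_W\le256B_W.$$

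Here $\pi'_{t'}=\pi_{t'}$ for $t'<t$, and $\pi'_t=\pi_{t,W_*}$. So $W_*$ passes the test at task $t$, which contradicts the maximality of $W_t$. ∎

**Combining the epochs.** Fix the minimizing $K$ in Theorem 3 and a comparator attaining $\rho_K$. Let the epochs have lengths $4^0,\dots,4^I$, so that $4^I\le3T$. Complete the last epoch with copies of $Q^T$, in both the tasks and the comparator. This changes no earlier output. Put

$$k^\circ=K+T\Big(\frac{400\gamma h\rho_K}{\varepsilon}\Big)^2+\frac{\log(1/\delta)}\Lambda .$$

In epoch $i$, apply Lemma 3 with the smallest scale $k_*\ge k^\circ+I-i+1$. The failure probabilities sum to at most $\delta\sum_{l\ge1}4^{-l}<\delta$. Outside these events,

$$\sum_{t\le T}\ell_t(\pi_t)\le860\,\varepsilon\sum_{i\le I}2^i\sqrt{k^\circ+I-i+1}\le C\varepsilon\sqrt{Tk^\circ}.$$

Dividing by $T$ and substituting $\varepsilon$ proves Theorem 3. ∎

### B.2 Concentration of the estimators

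We begin with two elementary facts. First, with $d=d(p\|q)$,

$$(1-d)\,G_q(v)\le G_p(v)\le(1+d)\,G_q(v).\tag{10}$$

To see this, note that every $f\in[0,1]^S$ has $\operatorname{Var}_q(f)\le qf$, and hence $|pf-qf|\le d\,(qf+1/h)$. Take $f=(v-c)^2$ and minimize over $c\in[0,1]$.

Second, let $\hat p$ be the empirical law of $n$ independent states whose laws average to $\bar p$. If $\zeta=\sqrt{hL/n}\le3/4$, then for fixed $v\in[0,1]^S$ and either sign,

$$\mathbb P\big(\pm(\hat p-\bar p)v>\zeta G_{\bar p}(v)\big)\le e^{-L}.\tag{11}$$

Indeed, the average variance of the summands is at most $\operatorname{Var}_{\bar p}(v)$. Bernstein's inequality gives the threshold $\sqrt{2L\operatorname{Var}_{\bar p}(v)/n}+2L/(3n)$. Its two terms are at most $\zeta(\operatorname{Var}_{\bar p}(v)+\frac1{2h})$ and $\frac\zeta{2h}$, respectively.

In the next two lemmas, the $\mathcal E_x:[0,1]^S\to[0,1]$ are any maps that are 1-Lipschitz in the supremum norm, such as $v\mapsto\hat P_xv$. The right side of (5) is then a $\gamma$-contraction of $[0,1]^S$. Let $\hat v$ be its fixed point, let $\hat\pi$ be greedy, and put $r=R/h$.

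**Lemma 4** (decoupling, after Zurek & Chen, 2026). *Suppose the maps $\mathcal E_x$ are random and independent. For every $x$ and every deterministic continuous $\phi$,*

$$\mathbb P\big(\mathcal E_x(\hat v)>\phi(\hat v)\big)\le\sup_v\mathbb P\big(\mathcal E_x(v)>\phi(v)\big).$$

*The same holds with $<$ in place of $>$.*

*Proof.* For $u\in[0,1]$, let $v_u$ solve (5) with the term of pair $x$ replaced by the constant $u$. The family $(v_u)$ is independent of $\mathcal E_x$. Also $\hat v=v_{\hat u}$, where $\hat u=r_x+\gamma\mathcal E_x(\hat v)$.

Since $\|v_u-v_{u'}\|_\infty\le\max\{|u-u'|,\gamma\|v_u-v_{u'}\|_\infty\}$, the map $u\mapsto v_u$ is 1-Lipschitz. Hence $F(u)=u-r_x-\gamma\mathcal E_x(v_u)$ is increasing, and $F(\hat u)=0$.

Fix $c>0$. The set $\{u\in[0,1]:u\ge r_x+\gamma(\phi(v_u)+c)\}$ is closed and is determined by the maps other than $\mathcal E_x$. Let $u_0$ be its least element when it is nonempty.

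If $\mathcal E_x(\hat v)\ge\phi(\hat v)+c$, then $\hat u$ belongs to this set. So $u_0\le\hat u$ and $F(u_0)\le0$, which gives $\mathcal E_x(v_{u_0})\ge\phi(v_{u_0})+c$. Conditionally on the other maps $v_{u_0}$ is fixed, so this event has probability at most the stated supremum. Let $c\downarrow0$.

For the other direction, use the greatest $u$ with $u\le r_x+\gamma(\phi(v_u)-c)$. ∎

**Lemma 5** (error propagation). *Suppose $|\mathcal E_x(\hat v)-P_x\hat v|\le\eta_xG_{P_x}(\hat v)$ and $\eta_x\le1/4$ for all $x$. Then for every $\nu$, with $\Psi=\Psi_\nu(\eta)$ computed in $P$,*

$$h\,\nu\hat v-12\gamma h\Psi\ \le\ \nu V^{\hat\pi}_{P,\gamma}\ \le\ \nu V^\star_{P,\gamma}\ \le\ h\,\nu\hat v+12\gamma h\Psi .$$

*Proof.* Fix $\pi$ and write $\mu=\mu^\pi_\nu$, which has total mass $h$. For $x=(s,a)$ let

$$g_x=\hat v(s)-r_x-\gamma\mathcal E_x(\hat v)\ge0,\qquad e_x=\gamma\big(\mathcal E_x(\hat v)-P_x\hat v\big).$$

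Put $\bar g=\sum_x\mu_xg_x$ and $\Gamma=\gamma\sum_x\mu_xG_{P_x}(\hat v)$. We have $\hat v(s)-\gamma P_x\hat v=r_x+g_x+e_x$. Every vector $f$ satisfies the flow identity $\sum_x\mu_x(f(s)-\gamma P_xf)=\nu f$. Taking $f=\hat v$ gives

$$\nu\hat v-\nu V^\pi_{P,\gamma}/h=\bar g+\sum_x\mu_xe_x.\tag{12}$$

Next,

$$\gamma\operatorname{Var}_{P_x}(\hat v)\le\gamma P_x\hat v^2-(\gamma P_x\hat v)^2\le\gamma P_x\hat v^2-\hat v(s)^2+2(r_x+g_x+|e_x|).$$

Sum against $\mu$, using the flow identity for $\hat v^2$ and the bound $\sum_x\mu_x|e_x|\le\Gamma/4$. This gives $\Gamma\le3+2\bar g+\Gamma/2$, so $\Gamma\le6+4\bar g$. If $\gamma\le1/2$, then directly $\Gamma\le\gamma(h/4+1)\le3\gamma/2$. In both cases $\Gamma\le12\gamma+4\bar g$.

Since $G\le5/4$, the weights $\omega_x=\gamma\mu_xG_{P_x}(\hat v)/(12\gamma+4\bar g)$ are feasible in the definition of $\Psi$. As $\Psi\le1/4$,

$$\sum_x\mu_x|e_x|\le(12\gamma+4\bar g)\Psi\le12\gamma\Psi+\bar g.$$

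Substitute this into (12), first for an optimal policy and then for $\hat\pi$, which has $\bar g=0$. ∎

**Proof of Lemma 1.** The values of one policy under two kernels differ by at most $\gamma h$. Both quantities in the lemma are therefore at most $2\gamma h$, which settles the case $mw<3$.

Otherwise each row of the empirical kernel $\hat P$ in question uses $n\ge\lfloor mw/3\rfloor\ge mw/5$ samples. Its mean $\bar P$ gives each task weight at most $5/w$, so $d(\bar P\|Q)\le5b$ by convexity. Put $L=2\Lambda y^2$, $\zeta=\sqrt{hL/n}$ and $\eta=\frac54\zeta+7b$. Then

$$24\gamma h\eta\le200\gamma hb+y\varepsilon/\sqrt w,$$

so it suffices to bound both quantities by $24\gamma h\eta$. This is automatic if $\eta>1/4$. Assume $\eta\le1/4$, so that $b\le1/28$ and $\zeta\le1/5$.

Take $\mathcal E_x(v)=\hat P_xv$. By (11) and Lemma 4, except with probability $2SAe^{-L}$, every row satisfies $|(\hat P_x-\bar P_x)\hat v|\le\zeta G_{\bar P_x}(\hat v)$. Passing through $Q$ and using (10),

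$$|(\hat P_x-P^t_x)\hat v|\le\frac{\zeta(1+5b)+6b}{1-b}\,G_{P^t_x}(\hat v)\le\eta\,G_{P^t_x}(\hat v).$$

Lemma 5 now gives $\|V^\star_{\hat P,\gamma}-V^\star_{P^t,\gamma}\|_\infty\le12\gamma h\eta$. It also shows that every optimal policy of $\hat P$ has $\ell_t\le24\gamma h\eta$.

The same argument, in the MDP whose only action at $s$ is $\pi(s)$, gives $\|V^\pi_{\hat P,\gamma}-V^\pi_{P^t,\gamma}\|_\infty\le12\gamma h\eta$ except with probability $2Se^{-L}$. The triangle inequality then gives $|\ell(\pi;\hat P)-\ell_t(\pi)|\le24\gamma h\eta$. The total failure probability is at most $4SAe^{-L}\le e^{-\Lambda y^2}$. ∎

**Proof of Lemma 2.** Put $\xi_{t,w}=\Lambda\sqrt wX_{t,w}/(2\varepsilon)$ and $a_{t,w}=n_t(j+2)4^{-(j+1)}$. Dropping the factor $e^{-\Lambda y^2}$ gives $\mathbb P(\xi_{t,w}>z)\le a_{t,w}e^{-2z}$. Hence $\mathbb Ee^{\xi_{t,w}}\le1+a_{t,w}$.

For fixed $w$, the variables whose indices $t$ lie in one residue class modulo $w$ are independent. Hölder's inequality over the classes, as in Janson (2004), gives

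$$\log\mathbb E\exp\Big(\frac1w\sum_t\xi_{t,w}\Big)\le\frac1w\sum_ta_{t,w}\le\frac{k(j+2)}2.$$

Apply Hölder's inequality again over $j$, with weights $2^{-(j+1)}$. Since $\sqrt w=2^{-j}\sqrt W$ and $B_W=\varepsilon k\sqrt W$, the result is

$$\log\mathbb E\exp\Big(\frac{k\Lambda}{4B_W}\sum_{t,w}X_{t,w}\Big)\le\frac k2\sum_{j\ge0}(j+2)2^{-(j+1)}=\frac{3k}2.$$

By Markov's inequality, $\mathbb P(\sum X_{t,w}>20zB_W)\le e^{-3zk\Lambda}$ for all $z\ge1$. This proves the case $\lambda=1$.

If $W=1$, the variables $X_{t,1}^2/\varepsilon$ satisfy the exponential tail bound just used. Taking $z=\lambda^2$ gives $\sum_tX_{t,1}^2\le20\lambda^2\varepsilon^2N$, except with probability $e^{-3\lambda^2k\Lambda}$. Cauchy–Schwarz completes the proof. ∎

## Appendix C. Proof of Theorem 4

The upper bounds follow from Theorem 3, the estimates of $\rho_K$ in Sec. 3.1, and $\bar{\mathcal L}\le H$. For (b), round $(HD^2mT/\Lambda)^{1/3}$ up to a positive integer and cap it at $T$ to obtain $K$.

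For the lower bounds we combine the slowly exiting states of Azar et al. (2013), the marked arm of Mannor & Tsitsiklis (2004), and the block construction of Besbes et al. (2015). Write $E_K=\sqrt{H^3K\Lambda/(mT)}$.

**The hard family.** Let $n_0=\lfloor S/3\rfloor\ge S/5$. Take $n_0$ decision states, $n_0$ good states and $n_0$ bad states. All states other than decision states are absorbing. The reward is $1$ at good states and $0$ elsewhere. From a decision state, pair $x$:

- stays in place with probability $1-1/H$;
- moves to a uniform good state with probability $(\frac12+\theta_x)/H$;
- moves to a uniform bad state with probability $(\frac12-\theta_x)/H$.

Using $x$ at its state has value $\frac{\gamma_{\rm eval}}{1+\gamma_{\rm eval}}H(\frac12+\theta_x)$.

Fix $\Delta\in(0,1/4]$. In the *null* kernel, $\theta_{s,1}=\Delta$ and $\theta_{s,a}=0$ for $a\ne1$. A *marked* kernel raises one $\theta_{s,a}$ with $a\ne1$ to $2\Delta$. There are $M=1+n_0(A-1)\ge2$ kernels. Since $4SA\le40M\le M^7$, we have $\Lambda\le7\log M$. The family has three properties.

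1. A policy has loss below $H\Delta/3$ in at most one kernel.
2. Corresponding rows of two kernels differ by at most $2\Delta/H$ in total variation, and by at most $2\Delta/(Hn_0)$ in each entry.
3. A marked row has $\chi^2$-divergence $16\Delta^2/H$ from the null row.

**Identifying a kernel.** Suppose a uniformly random kernel is observed through at most $n$ samples per row, and

$$\Delta\le\Delta_n:=\min\Big\{\frac14,\ \frac1{15}\sqrt{\frac{H\Lambda}n}\Big\}.$$

Then $e^{16n\Delta^2/H}\le\sqrt M$. By property 3 and two applications of Cauchy–Schwarz, any guess $\hat\imath$ is correct with probability at most

$$\frac1M\sum_i\sqrt{e^{16n\Delta^2/H}\,\mathbb P_{\rm null}(\hat\imath=i)}\le M^{-1/4}<\frac67 .$$

**Blocks.** Split the tasks into $K$ blocks of length at most $2T/K$, and give each block an independent uniform kernel. Take $\Delta\le\Delta_{2mT/K}$. Data from other blocks carry no information about the current kernel.

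By property 1, each task has loss at least $H\Delta/3$ with probability at least $1/7$. The fraction of such tasks lies in $[0,1]$ and has mean at least $1/7$, so it is at least $1/14$ with probability at least $1/13$. Thus

$$\mathbb P\big(\bar{\mathcal L}\ge H\Delta/42\big)\ge1/13>\delta.\tag{13}$$

By averaging, (13) also holds for some deterministic choice of the block kernels. For $\Delta=\Delta_{2mT/K}$ it gives a lower bound of order $\min\{H,E_K\}$, and in that case $2\Delta\le E_K/(10H)$.

**The confidence term.** Let all tasks equal the null kernel, or let all equal one marked kernel. Take $\Delta=\min\{1/4,\sqrt{H\log(1/\delta)/(32mT)}\}$. The Kullback–Leibler divergence of the marked data law from the null one is at most $\frac12\log(1/\delta)$.

No sequence of outputs has $\bar{\mathcal L}<H\Delta/6$ in both instances. The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb Q(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$ for every event $E$. So one instance has $\bar{\mathcal L}\ge H\Delta/6$ with probability at least $\sqrt\delta/4>\delta$.

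Constant sequences belong to all three classes. Together with (13) for $K=1$, this gives the square-root term of the theorem, truncated at $H$. It remains to prove $\mathfrak R_\delta\gtrsim\min\{H,\Phi\}$.

**Case (a).** For $\sigma>0$, take $K=T$ and $\Delta=\min\{\Delta_{2m},Hn_0\sigma/2\}$. The tasks are independent and identically distributed, and they satisfy (1) by property 2. Now apply (13).

**Case (b).** Take the largest $K\le T$ with $(K-1)E_K\le H^2D$. The block sequence has drift at most $2(K-1)\Delta/H\le D$. If $K=T$, then $E_K\ge\Phi$. Otherwise $\sqrt2K^{3/2}E_1\ge KE_{K+1}>H^2D$, so $E_K\gtrsim(H^2DE_1^2)^{1/3}\ge\Phi$.

**Case (c).** Take the least $K$ with $H\bar\rho_K\le E_K$, so that $\Phi\le2E_K$. The block sequence has $\rho_{K'}=0$ for $K'\ge K$. For $K'<K$, property 2 and (2) give

$$\rho_{K'}\le2\Delta\le E_{K-1}/H<\bar\rho_{K-1}\le\bar\rho_{K'}.$$

The sequence therefore belongs to the class, and (13) applies. ∎

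## Appendix D. Proof of Theorem 5

Write $\hat p=\hat p_{x,w}$. The interval endpoints $v\mapsto\hat pv\pm4\zeta_wG_{\hat p}(v)$ have partial derivatives $\hat p(s)\,[1\pm8\zeta_w(v(s)-\hat pv)]$. These sum to one, and they are nonnegative because $\zeta_w\le1/48$. The endpoints are therefore 1-Lipschitz.

Each projection is a median of three 1-Lipschitz functions, and it moves its argument towards a point of $[0,1]$. So $\mathcal E_x$ is a 1-Lipschitz map into $[0,1]$. This proves the contraction claim. The maps are also independent across $x$.

Fix $x$ and $v$, and put $p=P^t_x$. Write $\eta_x=\zeta_{w_0}+b$ for a minimizing window $w_0$. The choice $w=1$ shows that $\eta_x\le\zeta_1\le1/48$. By (10) and (11), except with probability $4te^{-L}$,

$$|(\hat p_{x,w}-p)f|\le(2\zeta_w+b)\,G_p(f)\le(2\zeta_w+b)\,G_p(v)$$

for all $w\le w_0$ and both $f=v$ and $f=(v-pv)^2$.

Now $\operatorname{Var}_{\hat p}(v)=\hat p(v-pv)^2-((\hat p-p)v)^2$ and $2\zeta_w+b\le1/16$. Hence $G_{\hat p_{x,w}}(v)$ lies between $\frac12G_p(v)$ and $\frac32G_p(v)$. The width at window $w$ thus lies between $2\zeta_wG_p(v)$ and $6\zeta_wG_p(v)$, and (3) gives

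$$|\mathcal E_x(v)-pv|\le(12\zeta_{w_0}+b)\,G_p(v)\le12\eta_xG_p(v).$$

By Lemma 4, this holds at $v=\hat v$ for all $x$, except with probability $8SAte^{-L}=\delta$. Lemma 5, applied with $12\eta_x\le1/4$, completes the proof. ∎

## Appendix E. Proofs of Propositions 1 and 2

**Proposition 1.** Use the family of Appendix C with $\Delta=1/4$. Draw one fixed marked kernel with probability $1/8$, and the null kernel otherwise. Then (1) holds with $\sigma=1/(2Hn_0)$. Take $m=\lfloor H^2n_0^2/4\rfloor$. The bound for PAM follows by integrating (4) over $\delta$.

For $t\ge2$, POMRL plans in a mixture of the average of the earlier empirical kernels and the current empirical kernel. The current one receives weight at most $2\sigma^2m\le1/8$. Absorbing states are estimated exactly.

Condition on task $t$ being marked. For an action at the marked state, let $\hat g$ be the estimated probability of moving to a good state, and let $\hat c$ be the estimated probability of leaving. The estimated value of using that action is

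$$\frac{\gamma h\hat g}{1-\gamma+\gamma\hat c}.$$

Both actions have $\mathbb E\hat c=1/H$. Action 1 has $\mathbb E\hat g=3/(4H)$, while the marked action has $\mathbb E\hat g\in[1/(2H),5/(8H)]$.

Each of these four estimates has variance at most $1/(Hm)+1/(t-1)$. For $S$ above a universal constant and $t$ large, Chebyshev's inequality puts all four within $1\%$ of their means with probability at least $1/2$. Since $\frac65(0.99/1.01)^2>1$, POMRL then selects action 1 for every $\gamma$, and loses at least $H/12$. Its expected loss in task $t$ is thus at least $\frac18\cdot\frac12\cdot\frac H{12}=H/192$. ∎

**Proposition 2.** (a) Let the second state be absorbing with reward $1$. At the first state, action 1 pays $\gamma/(1+\gamma)$ and stays. Action 2 pays $0$, moves to the second state with probability $1-\gamma$, and otherwise stays. Both have $\gamma$-value $h\gamma/(1+\gamma)$, so action 1 is $\gamma$-optimal. Its planning loss is

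$$\frac{H(\gamma_{\rm eval}-\gamma)}{(1-\gamma\gamma_{\rm eval})(1+\gamma)}\ge\frac{H(\gamma_{\rm eval}-\gamma)}{4(1-\gamma)}=\frac{H-h}4 .$$

(b) Apply Lemma 3 in each epoch with that epoch's horizon. The quantities $d$, $\gamma h$ and $\varepsilon$ are nondecreasing in $h$, so the sum at the end of B.1 is at most its value for $h=H$. The bias terms add at most

$$\sum_{i\le I}4^i\sqrt{\frac{H^3\Lambda}{m4^i}}\le C\sqrt{\frac{H^3\Lambda T}m}$$

to the total loss. After division by $T$, this is absorbed by the square-root term of Theorem 4. ∎
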